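# A curvature flow limit for the two-component Gibbs sampler of the Widom–Rowlinson model at high intensity

Claude

*Autonomous unpublished manuscript*

We consider the two-component Gibbs sampler for the penetrable spheres mixture model on a fixed torus of dimension $d\ge2$, with fixed interaction range $R$. The intensities $\beta_1,\beta_2$ tend to infinity in a fixed ratio. On the time scale of $(\beta_1\beta_2)^{1/(d+1)}$ sweeps, the interface between the two types follows a deterministic, isotropic and fully nonlinear curvature flow. Its normal speed is $v\big(\log(\beta_1/\beta_2)-2\sum_i\operatorname{artanh}(R\kappa_i/2)\big)$, where the $\kappa_i$ are the principal curvatures and $v$ depends only on $d$. We do not find $v$ explicitly, but we show that it is continuous, odd, non-decreasing and zero only at the origin. The convergence continues through changes of topology, provided that the flow does not fatten. This holds for all but countably many parallel sets of any open initial region. As applications, we obtain the asymptotic running time of coupling from the past for the area-interaction process on a ball of subcritical radius, and we confirm in this limit a predicted advantage of the Swendsen–Wang type algorithm.

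*Keywords:* area-interaction process; convex hull peeling; curvature flow; exact simulation; Gibbs sampling; hydrodynamic limit; Markov chain Monte Carlo; viscosity solution; Widom–Rowlinson mixture model

## 1. Introduction

The mixture model of Widom and Rowlinson (1970) consists of two Poisson processes, conditioned so that points of different types are more than $R$ apart. Each marginal is an attractive area-interaction process (Baddeley and van Lieshout 1995). Häggström *et al.* (1999) simulated the model by resampling the two types in turn, and made this *two-component Gibbs sampler* exact by the method of Propp and Wilson (1996). They observed that the algorithm slows down sharply as the intensities grow, and argued heuristically that an interface between the two types is very long-lived. At high intensity, moving such interfaces is the main work of the sampler. In this paper we find the law of that motion.

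The high-intensity phase diagram is known (Dereudre and Houdebert 2021), and den Hollander *et al.* (2019) have studied the planar critical droplet and its surface fluctuations. For the dynamics, Finkelshtein *et al.* (2015) derived a mean-field kinetic equation for a soft-core version of the model. We know of no earlier result identifying the limiting motion of interfaces under the Gibbs sampler.

Deriving a curvature flow from stochastic dynamics is a classical problem (Spohn 1993). It has been solved for long-range interactions and related regimes in which a deterministic equation appears first (Katsoulakis and Souganidis 1995; Huang and Durrett 2021). It has also been solved for convex gradient interfaces (Funaki and Spohn 1997) and for the planar Ising model at zero temperature (Lacoin *et al.* 2014). In our limit no law of large numbers operates within a sweep. However large the intensities, the interface is carried by the extreme points of the two configurations, and its random displacement in one sweep is of the same order as its drift.

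The closest earlier work is that of Calder and Smart (2020) on convex hull peeling, where a Poisson cloud is eroded from one side and the limit is an affine curvature flow. We follow their plan of combining a paraboloid model, a martingale estimate and viscosity solutions. Here two erosions act against each other. The interface can therefore move in either direction and need not be convex, and the net speed is a difference whose sign is not evident. We determine the sign by an entropy argument. The dependence on curvature comes from a change of variables which turns curvature into an imbalance of the intensities.

Two limitations should be stated. The torus is fixed and the intensities tend to infinity, so we prove nothing about large windows at fixed intensity. Also, we do not prove that $v$ is differentiable at the origin, which would be needed to pass on to motion by mean curvature as $R\to0$.

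Section 2 defines the flow and states the main theorem. Section 3 constructs $v$, and Section 4 proves the convergence. Section 5 gives the consequences for simulation and can be read directly after Section 2.

## 2. The limiting flow

Let $\mathbb T=\mathbb R^d/L\mathbb Z^d$ with $d\ge2$, and put $m=d-1$. We identify subsets of $\mathbb T$ with periodic subsets of $\mathbb R^d$. We write $B(y,\rho)$ for an open ball and $U_{\mathbf x}$ for the set of points at distance at most $R$ from a configuration $\mathbf x$. The distance to the empty set is infinite. Fix $L$, $R$ and $h_0\in\mathbb R$, and let

$$\beta_1=\beta e^{h_0/2},\qquad \beta_2=\beta e^{-h_0/2},\qquad \varepsilon=(\beta^2R^{d-1})^{-1/(d+1)} .$$

Let $Z^1_k,Z^2_k$, $k\ge0$, be independent Poisson processes on $\mathbb T$ with intensities $\beta_1,\beta_2$. Given an open set $G\subseteq\mathbb T$, the sampler is

$$X_0=Z^1_0\cap G,\qquad Y_k=Z^2_k\setminus U_{X_k},\qquad X_{k+1}=Z^1_{k+1}\setminus U_{Y_k}. \tag{2.1}$$

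We assign the time $k\varepsilon$ to sweep $k$ and let $\beta\to\infty$.

Let $v$ be the continuous, odd, non-decreasing function constructed in Theorem 2 below. Suppose that the region occupied by the first type has principal curvatures $a_1,\dots,a_m$, counted as positive for a ball. Its limiting outward speed will be

$$V=v\Big(h_0-\sum_{i=1}^m\log(1+Ra_i)\Big). \tag{2.2}$$

The surface midway between the two types has curvatures $\kappa_i=a_i/(1+Ra_i/2)$, and $\log(1+Ra_i)=2\operatorname{artanh}(R\kappa_i/2)$. This gives the symmetric form in the abstract.

Equation (2.2) needs a weak formulation. Singularities may form, and there is also a non-local effect: a gap too narrow for the other type is filled at once. We adapt the set-theoretic subsolutions of Ilmanen (1993). Similar non-local effects occur in the flow of Chambolle *et al.* (2012).

Let $\varphi$ be smooth near $(t,x)$, with $\varphi(t,x)=0$ and $\nabla\varphi(t,x)\ne0$. The moving set $\{\varphi\le0\}$ has outward normal $\nu=\nabla\varphi/|\nabla\varphi|$ and speed $V=-\partial_t\varphi/|\nabla\varphi|$. Its curvatures $a_i$ are the eigenvalues of $\nabla^2\varphi/|\nabla\varphi|$ on $\nu^\perp$. Put

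$$c(h,\delta)=1+\big|v\big(h+m\log(1+R/\delta)\big)\big| .$$

A closed set $F\subseteq[0,\infty)\times\mathbb T$, with time slices $F_t$, is an *$h$-subflow* if it has the following two properties.

**(F1)** Let $\delta>0$ and $s\ge0$. If $\rho\le2R$, $B(y,\rho)\cap F_t=\emptyset$ and $\rho-c(h,\delta)s\ge R+\delta$, then $B(y,\rho-c(h,\delta)s)\cap F_{t+s}=\emptyset$.

**(F2)** Let $t>0$ and $(t,x)\in F$, and let $\varphi$ be as above with $\varphi\le0$ on $F$ near $(t,x)$. Suppose that all $a_i>-1/R$, and that the closed ball with centre $x+R\nu$ and radius $R$ meets $F_t$ only at $x$. Then $V\le v(h-\sum_i\log(1+Ra_i))$.

The *maximal flow* $F^h[E]$ from a closed set $E$ is the closure of the union of all $h$-subflows with $F_0\subseteq E$.

For the initial region $G$, put $G^\dagger=\{y:\operatorname{dist}(y,G)>R\}$ and

$$E_1=\{x:\operatorname{dist}(x,G^\dagger)\ge R\},\qquad E_2=\{y:\operatorname{dist}(y,G)\ge R\}.$$

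Let $\mathcal X=F^{h_0}[E_1]$ and $\mathcal Y=F^{-h_0}[E_2]$, and define the open sets

$$\mathcal X^\circ=\{(t,x):\operatorname{dist}(x,\mathcal Y_t)>R\},\qquad \mathcal Y^\circ=\{(t,y):\operatorname{dist}(y,\mathcal X_t)>R\}.$$

We say that the flow from $G$ *does not fatten* if $\mathcal X\setminus\mathcal X^\circ$ and $\mathcal Y\setminus\mathcal Y^\circ$ have Lebesgue measure zero.

**Theorem 1.** *Let $G\subseteq\mathbb T$ be open, and let $\beta\to\infty$ with $L,R,h_0$ fixed.*

(a) *Let $K\subseteq[0,\infty)\times\mathbb T$ be compact. If $K\cap\mathcal X=\emptyset$, then with probability tending to one there are no $k$ and $x\in X_k$ with $(k\varepsilon,x)\in K$. If $K\subseteq\mathcal X^\circ$, then with probability tending to one every $x\in Z^1_k$ with $k\ge1$ and $(k\varepsilon,x)\in K$ belongs to $X_k$. The same holds for the second type.*

(b) *If the flow from $G$ does not fatten, then*

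$$\frac{\varepsilon}{\beta_1}\sum_k\sum_{x\in X_k}\delta_{(k\varepsilon,x)}\qquad\text{and}\qquad\frac{\varepsilon}{\beta_2}\sum_k\sum_{y\in Y_k}\delta_{(k\varepsilon,y)}$$

*converge vaguely, in probability, to Lebesgue measure on $\mathcal X$ and on $\mathcal Y$, respectively.*

(c) *For all but countably many $s>0$, the flow from $G_s=\{x:\operatorname{dist}(x,G)<s\}$ does not fatten.*

Note that, since $v$ vanishes only at zero, the speed (2.2) vanishes exactly when

$$\beta_1\prod_i(1-R\kappa_i/2)=\beta_2\prod_i(1+R\kappa_i/2).$$

For $d=3$ and $\beta_1=\beta_2$ this is the minimal surface equation $\kappa_1+\kappa_2=0$, whatever the value of $R$.

Part (c) and the applications rest on the following avoidance principle.

**Lemma 1.** *Let $R<\rho\le2R$. If $\operatorname{dist}(E,E')\ge\rho$, then $\operatorname{dist}(F^h[E]_t,F^{-h}[E']_t)\ge\rho$ for all $t\geq0$.*

**Proof.** It suffices to treat an $h$-subflow $F$ and a $(-h)$-subflow $F'$. Indeed, (F1) then gives $\operatorname{dist}(F_t,F'_s)\ge\rho-C|t-s|$ for small $|t-s|$, uniformly in $F$ and $F'$, and this bound passes to closures of unions.

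Let $D(t)=\min\{\operatorname{dist}(F_t,F'_t),2R\}$ and $\delta=(\rho-R)/2$. Applying (F1) first to $F$ and then to $F'$ gives $D(t+s)\ge D(t)-Cs$ whenever the right-hand side is at least $R+\delta$. So if the assertion fails, there are $t_1<T$ with $D(t_1)<\rho$ and $D\ge R+\delta$ on $[0,T]$.

Put

$$Q_1(t,z)=\min\{|z-x|^2+(t-s)^2/\alpha:\ (s,x)\in F,\ s\le T\},$$

and define $Q_2$ in the same way from $F'$. These functions are semiconcave. Fix $\gamma>0$ with $D(t_1)^2/2+\gamma/(T-t_1)<\rho^2/2$, and let $(t_0,z_0)$ minimize

$$\Theta=Q_1+Q_2+\gamma/(T-t),\qquad 0\le t<T .$$

Let $(s_1,x_0)$ and $(s_2,y_0)$ attain $Q_1$ and $Q_2$ there. As $\alpha\to0$ the three times coalesce. Any limit of them is less than $T$ because of the penalty, and positive because $D(0)\ge\rho$. We may thus fix $\alpha$ so that all three times lie in $(0,T)$ and $R<|x_0-y_0|<2R$. By semiconcavity both $Q_i$ are differentiable at $(t_0,z_0)$. Hence the attaining points are unique, and $z_0=(x_0+y_0)/2$.

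For small $\eta>0$, add to $\Theta$ the term $\eta(|z-z_0|^2+(t-t_0)^2)$ and a linear function. As the linear function ranges over a small ball, the global minimizers fill a set of positive measure, because the gradient is Lipschitz on this set and maps it onto the ball. This is Jensen's lemma. By Alexandrov's theorem the $Q_i$ are twice differentiable almost everywhere (for both results see Crandall *et al.* 1992, Appendix). We may therefore take global minimizers $(t,z)\to(t_0,z_0)$, with linear functions tending to zero, at which both $Q_i$ are twice differentiable.

Let $(s,x)$ attain $Q_1(t,z)$ and put $\xi=z-x$, so that $\xi\to(y_0-x_0)/2$. We check the hypotheses of (F2) at $(s,x)$. If $x+w\in F_s$, compare the minimum with the value at $(t,z+w/2)$, and use the first-order condition in $z$. This gives

$$-2\xi\cdot w+(1/2+\eta/4)|w|^2\ge0 .$$

Thus $F_s$ avoids an open ball of radius $2|\xi|/(1+\eta/2)>R$ tangent at $x$ in the direction $\xi$. This implies the ball condition.

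Let $M$ be the compression of $\frac12\nabla_z^2Q_1(t,z)$ to $\xi^\perp$. Since $\frac12\nabla^2_zQ_i\le I$ and $\frac12\nabla_z^2(Q_1+Q_2)\ge-\eta I$, its eigenvalues $\mu_i$ lie in $[-1-\eta,1]$. Put $\tilde M=M-\eta I$. Let $\Gamma$ act as $(I-\tilde M)^{-1}$ on $\xi^\perp$ and as the identity on $\xi$. For $(s+\sigma,x+w)\in F$ near $(s,x)$,

$$Q_1(t+\sigma,z+\Gamma w)\le|\xi+(\Gamma-I)w|^2+(t-s)^2/\alpha .$$

Expand the left-hand side, writing $w=w_T+w_N$ with $w_T\in\xi^\perp$ and $w_N$ parallel to $\xi$. We obtain

$$\sigma\,\partial_tQ_1+2\xi\cdot w+w_T\cdot\tilde M\Gamma w_T+\eta|\Gamma w_T|^2\le O(\sigma^2+|\sigma||w|+|w_N||w|)+o(|w|^2).$$

Consequently, for large $C'$, the function

$$\varphi=\sigma\,\partial_tQ_1+2\xi\cdot w+w_T\cdot\tilde M\Gamma w_T-C'(\sigma^2+|w_N|^2)$$

is non-positive on $F$ near $(s,x)$. Its curvatures satisfy $\log(1+Ra_i)=\psi(\mu_i-\eta)$, where

$$\psi(\mu)=\log\frac{1+(\theta-1)\mu}{1-\mu},\qquad \theta=R/|\xi|\in(1,2).$$

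For small $\eta$ the argument of the logarithm is positive. By (F2),

$$-\frac{\partial_tQ_1}{2|\xi|}\le v(h-S),\qquad S=\sum_i\psi(\mu_i-\eta).$$

The same argument applies to $F'$, with eigenvalues $\mu'_i$ and sum $S'$.

Let the linear functions tend to zero along a subsequence on which the Hessians converge. The two tangent spaces then coincide in the limit, and the eigenvalues can be paired so that $\mu_i+\mu_i'\ge-\eta$. The first-order condition in $t$ gives

$$\frac{\gamma}{|x_0-y_0|(T-t_0)^2}\le v(h-S)-v(h+S'). \tag{2.3}$$

The function $\psi$ is increasing, is finite near $-1$, tends to infinity at $1$, and satisfies $\psi(\mu)+\psi(-\mu)\ge0$. Hence, as $\eta\to0$, $S$ and $S'$ are bounded below and $S+S'\ge-o(1)$. Since $v$ is continuous and non-decreasing, the right-hand side of (2.3) has upper limit at most zero. This is a contradiction. □

## 3. The speed of a flat interface

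Near an interface, suitably magnified balls become paraboloids, as in the study of random convex hulls (Calka *et al.* 2013). This leads to the following model.

Let $T_\ell=\mathbb R^m/\ell\mathbb Z^m$. Let $\Pi^1_j,\Pi^2_j$ be independent Poisson processes on $T_\ell\times\mathbb R$, called *layers*, with intensities $\lambda_1=e^{h/2}$ and $\lambda_2=e^{-h/2}$. Starting from $f_0=0$, put

$$\begin{aligned}
\hat X_j&=\{(p,a)\in\Pi^1_j:a\le f_j(p)\},& g_j(q)&=\max_{(p,a)\in\hat X_j}\big(a-\tfrac12|p-q|^2\big),\\
\hat Y_j&=\{(q,b)\in\Pi^2_j:b\ge g_j(q)\},& f_{j+1}(p)&=\min_{(q,b)\in\hat Y_j}\big(b+\tfrac12|p-q|^2\big).
\end{aligned}\tag{3.1}$$

Each half-step is monotone in its input and, in law, commutes with the addition of constants. Let $H$ be the length of the shortest interval containing all values of $f_0,g_0,\dots,f_n,g_n$. Throughout, $n\geq2$ is a power of two, and $\|\cdot\|_r$ denotes the $L^r$ norm of a random variable.

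**Theorem 2.** *There is a function $v$, depending only on $d$, such that for $\ell=n^3$ and every $r\ge1$,*

$$\|H\|_r\le Cn\log n,\qquad \big\|\sup_p|f_n(p)-nv(h)|\big\|_r\le Cn^{1-1/(3d)}, \tag{3.2}$$

*where $C$ depends on $d$ and $r$ and is uniform for bounded $h$. The function $v$ is continuous, odd and non-decreasing, and there is $c>0$ such that $v(h)\ge ch^2$ for $0\le h\le1$.*

The last assertion comes from counting near contacts between the two types. If the first type were Poisson given the second, their number would be proportional to $\lambda_1$. The next lemma shows that, just after the second type has been resampled, it is governed by $\lambda_2$ instead. No further regularity of the interface is needed.

**Lemma 2.** *Let $|h|\le1$ and $0<\eta\le1$. Let $N_j$ be the number of points $(p,a)\in\hat X_j$ with $a>f_{j+1}(p)-\eta$. Then*

$$\mathrm EN_j\le(\lambda_2\eta+C\eta^2)\ell^m,$$

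*where $C$ depends only on $d$.*

**Proof.** Condition on $f=f_j$, and extend it periodically. By (3.1), $\frac12|p|^2-f(p)$ is convex. Put $g^0(q)=\max_p(f(p)-\frac12|p-q|^2)$ and

$$\Delta(p,q)=g^0(q)-f(p)+\tfrac12|p-q|^2\ge0,\qquad p,q\in\mathbb R^m .$$

Let $\sigma_q(s)$ be the volume of the projection of $\{p:\Delta(p,q)<s\}$ to $T_\ell$. For fixed $q$, the depths $g^0(q)-a+\frac12|p-q|^2$ of the points of $\hat X_j$ form a Poisson process on $(0,\infty)$ with intensity $\lambda_1\sigma_q(s)\,ds$. Let $s_q=g^0(q)-g_j(q)$ be its first point.

Each point counted by $N_j$ has a partner $(q,b)\in\hat Y_j$ with $b+\frac12|p-q|^2<a+\eta$. Given $\hat X_j$, the expected number of such pairs is

$$\lambda_2\int_{T_\ell}\int_0^\eta\#\{\text{points of depth less than }s_q+t\}\,dt\,dq .$$

Conditioning on $s_q$, and using that $\sigma_q$ is non-decreasing, we find

$$\mathrm EN_j\le\lambda_2\eta\ell^m+\eta^2\int_{T_\ell}\mathrm E\,\sigma_q(s_q+1)\,dq. \tag{3.3}$$

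The function $\Delta(\cdot,q)$ is convex with minimum zero. Dilation by two about a minimizer therefore maps its sublevel set at height $s$ onto a superset of that at height $2s$. This dilation is well defined on $T_\ell$, so $\sigma_q(2s)\le2^m\sigma_q(s)$. If $s_q\ge1$, then

$$\sigma_q(s_q+1)\le4^m\sigma_q(s_q/2)\le2\cdot4^m\int_0^{s_q}\sigma_q(s)\,ds,$$

and the last integral is exponential with mean $1/\lambda_1$. If $s_q<1$, then $\sigma_q(s_q+1)\le\sigma_q(2)$.

It remains to bound $\int\sigma_q(2)\,dq$. We use the parametrization of monotone sets due to Minty (1962). If $p+q=p'+q'$, then

$$|p-p'|^2=\Delta(p,q)+\Delta(p',q')-\Delta(p,q')-\Delta(p',q).$$

So for each value of $p+q$, the points $p$ with $\Delta(p,q)<2$ lie in a ball of radius 2. Modulo simultaneous translations by $\ell\mathbb Z^m$, the sum $p+q$ ranges over a cube of side $2\ell$. Hence $\int\sigma_q(2)\,dq\le C\ell^m$, and (3.3) gives the result. □

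**Proof of Theorem 2.** *Concentration.* In this step $\ell$ may be $n^3$ or $8n^3$. We describe a half-step from $f$ to $g$; the other kind is symmetric.

Divide $T_\ell$ into cubes $Q$ of side $w\in[1/n,1]$. Let $\zeta_Q$ be the distance from the level $\min_Qf$ down to the highest point of the new layer lying over $Q$ and below that level. Given the past, $\zeta_Q$ is exponential with mean $1/(\lambda_1w^m)$. Therefore

$$\big\|\max_Q\zeta_Q\big\|_r\le Cw^{-m}\log n .$$

With $w=1$ we have $\min f-\max_Q\zeta_Q-m/2\le g\le\max f$. Summing over the half-steps gives the first bound in (3.2).

All extrema in (3.1) are attained within distance $\sqrt{2H}$, so all the functions are $\sqrt{2H}$-Lipschitz. Let $g^0$ be as in Lemma 2. Using the cube that contains a maximizer for $g^0(q)$, we obtain

$$0\le g^0-g\le\max_Q\zeta_Q+Cw\sqrt{H+1}.$$

Taking $w$ of order $n^{-1/(2d)}$ gives

$$\|\sup|g^0-g|\|_r\le Cn^{1/2-1/(2d)}\log n. \tag{3.4}$$

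The conditional mean of $f_n(p)$, as a function of the current height function, is monotone and commutes with constants. It is therefore 1-Lipschitz for the supremum norm. Since $g^0$ is determined by the past, the increments of the Doob martingale of $f_n(p)$ obey the bound (3.4), up to a factor of two. Put $e_n(\ell)=\mathrm Ef_n(0)$. Burkholder's inequality gives

$$\|f_n(p)-e_n(\ell)\|_r\le Cn^{1-1/(2d)}\log n .$$

Apply this with $r$ large on a grid of mesh $1/n$, and use the Lipschitz bound between grid points. The result is

$$\|\sup|f_n-e_n(\ell)|\|_r\le Cn^{1-1/(3d)}. \tag{3.5}$$

*Existence of the speed.* Couple the models with $\ell=n^3$ and $\ell=8n^3$ so that their layers agree over $\{|p|<n^3/4\}$. If $H\le n^2$ in both, each half-step involves distances of at most $2n$. The two values of $f_n(0)$ then agree for large $n$. The moment bound on $H$ now gives $e_n(8n^3)=e_n(n^3)+O(1)$.

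By monotonicity, the Markov property and (3.5),

$$e_{2n}(8n^3)=2e_n(8n^3)+O(n^{1-1/(3d)}).$$

So $e_n(n^3)/n$ converges to a limit $v(h)$ with error $O(n^{-1/(3d)})$, uniformly for bounded $h$. This proves (3.2). The estimate with $w=1$ shows that the second bound in (3.2) also holds for $g_n$.

*Monotonicity, continuity and symmetry.* Adding points to the first layers, or deleting points from the second, raises all the heights. Hence $v$ is non-decreasing.

For $h'$ close to $h$, the layers can be coupled to agree on any given bounded slab with probability close to one. With the moment bound on $H$, this shows that $e_n$ is continuous in $h$. So $v$ is continuous.

Finally, $(-g_j)$ evolves like $(f_j)$ with $h$ replaced by $-h$, and $\mathrm E\sup|g_0|=O(\log n)$. Hence $v$ is odd.

*Positivity.* Let $0<h\le1$ and $\ell=n^3$. Let $P_f$ be the law of a Poisson process of intensity $\lambda_1$ below the graph of $f$. If $f\le f'$, then $P_f$ is $P_{f'}$ conditioned on an event of probability $\exp(-\lambda_1\int(f'-f))$. There is thus a $\sigma$-finite measure with respect to which every $P_f$ has density

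$$e^{-\lambda_1\int f}\,\mathbf 1\{\text{the configuration lies below }f\}.$$

Similarly, there is a $\sigma$-finite measure for the second type with respect to which the Poisson law above $g$ has density $e^{\lambda_2\int g}$ on the configurations lying above $g$.

Write $\mathcal H$ for the expected logarithm of the density of a random configuration, or pair of configurations, with respect to these measures. Convexity, and comparison with the subprobability measure $\sum_{i\in\mathbb Z}P_i/(4+4i^2)$, give

$$-\lambda_1\ell^m(\mathrm E\max f_j+1)-C\log n\le\mathcal H(\hat X_j)\le-\lambda_1\mathrm E\!\int\! f_j . \tag{3.6}$$

Similar bounds hold for $\hat Y_j$, so all the entropies below are finite.

Let $D_j$ be the expected relative entropy of the law of $\hat X_j$ given $\hat Y_j$, with respect to $P_{f_{j+1}}$. The chain rule gives

$$\mathcal H(\hat X_j,\hat Y_j)=\mathcal H(\hat Y_j)-\lambda_1\mathrm E\!\int\! f_{j+1}+D_j=\mathcal H(\hat X_{j+1},\hat Y_j)+D_j .$$

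In the same way, $\mathcal H(\hat X_{j+1},\hat Y_j)\ge\mathcal H(\hat X_{j+1},\hat Y_{j+1})$. Moreover,

$$\mathcal H(\hat X_j,\hat Y_j)=\mathcal H(\hat X_j)+\lambda_2\mathrm E\!\int\! g_j,$$

which is non-positive for $j=0$. Summing over $j$, and using (3.2) and (3.6) at $j=n$, we obtain

$$\sum_{j<n}D_j\le\big((\lambda_1-\lambda_2)v(h)+o(1)\big)\,n\ell^m. \tag{3.7}$$

Under $P_{f_{j+1}}$, the count $N_j$ of Lemma 2 would be Poisson with mean $\lambda_1\eta\ell^m$, whatever the value of $\hat Y_j$. Take $\eta=c_1h$ with $c_1$ small. By Lemma 2 its actual mean is at most $(1-c_2h)\lambda_1\eta\ell^m$, for some $c_2>0$. A law with mean $u'\le u$ has relative entropy at least $(u-u')^2/(2u)$ with respect to the Poisson law of mean $u$. Hence $D_j\ge c_3h^3\ell^m$ for every $j$. Inserting this in (3.7) gives $v(h)\ge ch^2$. □

## 4. Convergence of the Gibbs sampler

We compare the sampler with (3.1) over blocks of $n$ sweeps, where $n$ is now the power of two with $\varepsilon^{-1/24}\le n<2\varepsilon^{-1/24}$. A probability is *overwhelming* if it is $1-o(\beta^{-r})$ for every $r$.

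Fix $\delta\in(0,R]$ and $K_0<\infty$. A *patch* at $x$ is a surface $S$ which, in suitable orthonormal coordinates centred at $x$, is the graph of a function over $\{|\xi|<\delta\}\subset\mathbb R^m$. We require that the function and its gradient vanish at the origin, that its $C^3$ norm is at most $K_0$, and that its Hessian $-A$ at the origin satisfies $A\ge-I/(R+\delta)$. Let $\nu$ be the upward unit normal. A configuration *respects* $S$ if it avoids all open balls of radius $R+\delta$ tangent to $S$ from above.

**Lemma 3.** *Let $\eta>0$, let $S$ be a patch at $x$, and put $h=h_0-\log\det(I+RA)$. With overwhelming probability, uniformly in $S$ and $k$, the following implication holds. If $X_k$ respects $S$, then*

(a) *for $j\le n$, $X_{k+j}$ avoids the tangent balls with their radii reduced by $jn\varepsilon$;*

(b) *$X_{k+n}$ has no point $x'+s\nu(x')$ with $x'\in S$, $|x'-x|\le\sqrt\varepsilon$ and $n\varepsilon(v(h)+\eta)\le s\le\delta$.*

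*The same holds for the second type, with $-h_0$ in place of $h_0$.*

**Proof.** Suppose that $X_i$ avoids $B(y,\rho)$, where $R+\delta/2\le\rho\le2R$. Then $Y_i$ contains $Z^2_i\cap B(y,\rho-R)$. For $z\in B(y,\rho-n\varepsilon)$, the set $B(z,R)\cap B(y,\rho-R)$ contains an ellipsoid with one semi-axis of order $n\varepsilon$ and the others of order $\sqrt{n\varepsilon}$. These ellipsoids can be chosen from a fixed family whose size is polynomial in $\beta$. The expected number of points of $Z^2_i$ in each is of order $n^{(d+1)/2}$, so with overwhelming probability none is empty. In that case $X_{i+1}$ avoids $B(y,\rho-n\varepsilon)$. This proves (a).

For (b), put $P=I+RA$. Near $x$ and near $x+R\nu(x)$ we use, respectively, the charts

$$\begin{aligned}
(p,a)&\mapsto\big(\xi,\ \varepsilon a-\tfrac12\xi\cdot A\xi\big),&\xi&=\sqrt{R\varepsilon}\,P^{-1/2}p,\\
(q,b)&\mapsto\big(\xi',\ R+\varepsilon b-\tfrac12\xi'\cdot AP^{-1}\xi'\big),&\xi'&=\sqrt{R\varepsilon}\,P^{1/2}q .
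\end{aligned}$$

Their Jacobians are constant. By the definition of $\varepsilon$, the processes $Z^1_i$ and $Z^2_i$ have intensities exactly $e^{h/2}$ and $e^{-h/2}$ in these charts.

Let $x',y'$ have coordinates $(p,a),(q,b)$, with $|p|,|q|=O(n^3)$ and $|a|,|b|=O(n^6)$. Since $I-RAP^{-1}=P^{-1}$, expanding the square gives

$$\frac{|x'-y'|^2-R^2}{2R\varepsilon}=b-a+\tfrac12|p-q|^2+O(\varepsilon n^{12}). \tag{4.1}$$

In the same range, $S$ is given by $a=O(\sqrt\varepsilon\,n^9)$. Both errors are $o(1/n)$. To absorb them, use the shifted heights

$$\hat a=a-(2j+1)/n\ \text{ for }Z^1_{k+j},\qquad \hat b=b-(2j+2)/n\ \text{ for }Z^2_{k+j}.$$

Identify $T_{n^3}$ with a centred cube. Construct (3.1) from these shifted processes at heights in $[-n^3,n^3]$, and from independent Poisson processes elsewhere. By Theorem 2, with overwhelming probability

$$H\le n^2,\qquad f_n\le n(v(h)+\eta/2). \tag{4.2}$$

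The rest of the proof is deterministic. We assume (a), (4.2), and that $X_k$ respects $S$.

First we show that distant points do not interfere. Let $y'$ have $|q|,|\hat b|\le n^3$, and suppose that $x'\in X_{k+j}$ satisfies $|x'-y'|\le R$. Let $o=x+(R+\delta)\nu(x)$. Then $|y'-o|\le\delta+O(\varepsilon n^6)$, while (a) gives $|x'-o|\ge R+\delta-\varepsilon n^2$. The triangle inequality for $o,y',x'$ is thus an equality up to $O(\varepsilon n^6)$. It follows that $|x'-y'|=R-O(\varepsilon n^6)$, and that $x'-y'$ makes an angle $O(\sqrt\varepsilon\,n^3)$ with $-\nu(x)$. Hence $x'$ lies in the range of (4.1). By (a) it has $\hat a\le2n^2$.

We now prove by induction on $j\le n$ that

$$\text{every point of }X_{k+j}\text{ with }|p|\le n^3/4-8nj\text{ and }|\hat a|\le n^3\text{ has }\hat a\le f_j(p). \tag{4.3}$$

For $j=0$ this holds because $X_k$ respects $S$.

Assume (4.3) for $j$. Let $(q,\hat b)\in\hat Y_j$ have $|q|\le n^3/4-8nj-4n$ and $|\hat b|\le n^2$. We claim that it belongs to $Y_{k+j}$. Otherwise it is within distance $R$ of a point of $X_{k+j}$, and (4.1), with the shifts, gives

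$$\hat b<\hat a-\tfrac12|p-q|^2 .$$

Since $\hat a\le2n^2$, we have $|p-q|\le3n$ and $|\hat a|\le2n^2$. By (4.3) this point belongs to $\hat X_j$. Then $\hat b<g_j(q)$, which contradicts the definition of $\hat Y_j$.

Next suppose that a point of $X_{k+j+1}$ violates (4.3) for $j+1$. Let $(q,\hat b)$ attain the minimum defining $f_{j+1}(p)$. By (4.2), $|p-q|\le2n$ and $|\hat b|\le n^2$, so this point belongs to $Y_{k+j}$. We have $\hat b+\frac12|p-q|^2<\hat a$. By (4.1), with the shifts, the two points are less than $R$ apart, which is impossible. This completes the induction.

Now (4.2) and (4.3) with $j=n$ exclude the points in (b) with $s\le n^2\varepsilon$. Part (a) excludes the others. The argument for the second type is the same. □

**Proof of Theorem 1.** We use relaxed limits, as in Barles and Souganidis (1998). Define a closed set $\mathcal X^*$ as follows. A point lies outside $\mathcal X^*$ if it has a neighbourhood which, with probability tending to one, contains no $(k\varepsilon,x)$ with $x\in X_k$. Any compact set disjoint from $\mathcal X^*$ then has the same property. We show that $\mathcal X^*$ is an $h_0$-subflow with $\mathcal X^*_0\subseteq E_1$.

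Suppose that $X_k$ avoids $B(y,\rho)$, where $R+\delta\le\rho\le2R$. Apply Lemma 3, with $\eta=1/2$ and inward normal, at a $\sqrt\varepsilon$-net of the bounding sphere. In one block the radius of the empty ball falls by at most $n\varepsilon(c(h_0,\delta)-\frac12)$, and within the block it falls by at most $n^2\varepsilon$. We may iterate, since only polynomially many patches are involved. Using slightly smaller values of $\rho$ and $\delta$, and the continuity of $v$, we obtain (F1).

If $x\notin E_1$, there is $y\in G^\dagger$ with $|x-y|<R$. Then $X_0$ avoids a ball about $y$ of radius greater than $R$. The same iteration shows that $(0,x)\notin\mathcal X^*$.

Suppose that (F2) fails at $(t_0,x_0)$ for some $\varphi$. After subtracting $|x-x_0|^4+(t-t_0)^2$, we may assume that $\varphi<0$ on $\mathcal X^*\cap(J\times N)$ except at $(t_0,x_0)$. Here $J$ is a compact interval about $t_0$ and $N$ is a closed ball about $x_0$. Choose first $N$, and then $\delta$, $J$ and $\eta>0$, so small that the following hold for $t\in J$ and $|x-x_0|\le3\delta$.

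1. The speed of the level set of $\varphi$ through $(t,x)$ exceeds the right-hand side of (2.2) by at least $2\eta$.
2. The open ball of radius $R+\delta$ tangent to this level set at $x$, from outside, meets $N$ only where $\varphi(t,\cdot)>\varphi(t,x)$.
3. The part of this ball outside $N$ lies in a fixed compact set $N'$, with $(J\times N')\cap\mathcal X^*=\emptyset$.

Property 2 uses $a_i>-1/R$. Property 3 uses the ball condition in (F2) and the fact that $\mathcal X^*$ is closed.

Choose an open neighbourhood $O$ of $(t_0,x_0)$, with closure in the interior of $J\times N$ and diameter much smaller than $\delta$. Then choose $\tau>0$, also much smaller than $\delta$, such that $\varphi<-2\tau$ on $(\mathcal X^*\cap(J\times N))\setminus O$. With probability tending to one, the first type visits neither $J\times N'$ nor the part of $(J\times N)\setminus O$ where $\varphi\ge-2\tau$.

For each multiple $k$ of $n$ with $k\varepsilon\in J$, let $S_k=\{\varphi(k\varepsilon,\cdot)=-\tau\}$. We may assume that the implication of Lemma 3 holds for the patches of $S_k$ at a $\sqrt\varepsilon$-net of $S_k\cap B(x_0,\delta)$. We claim that for all these $k$,

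$$\varphi(k\varepsilon,\cdot)\le-\tau\quad\text{on }X_k\cap N. \tag{4.4}$$

A violation can occur only in $O$, so (4.4) holds for the first such $k$. If it holds for $k$, then properties 2 and 3 show that $X_k$ respects the patches. By property 1, a point of $O$ violating (4.4) at sweep $k+n$ would have signed distance between $n\varepsilon(v(h)+\eta)$ and $\delta$ from $S_k$, where $h$ belongs to a net point near its projection. Lemma 3(b) excludes this, and (4.4) follows.

Lemma 3(a) now shows that the first type avoids a fixed neighbourhood of $(t_0,x_0)$ at the intermediate sweeps as well. This contradicts $(t_0,x_0)\in\mathcal X^*$. Thus (F2) holds, and $\mathcal X^*\subseteq\mathcal X$.

The argument for the second type differs only at time zero. If $B(x,2\delta)\subseteq G$, then $Y_0$ avoids $B(x,R+\delta)$ with probability tending to one. This gives the initial set $E_2$.

We have proved the first assertion of (a). The second follows by applying the first to the other type and using (2.1). The normalized empirical measures of the $Z^1_k$ and of the $Z^2_k$ converge to Lebesgue measure, so (a) implies (b).

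For (c), we indicate the flows from $G_s$ by a superscript. If $s<s'$, then $E_1(G_s)$ and $E_2(G_{s'})$ are at distance at least $R+s'-s$. Lemma 1 gives

$$\mathcal X^s\subseteq(\mathcal X^{s'})^\circ,\qquad \mathcal Y^{s'}\subseteq(\mathcal Y^s)^\circ .$$

The sets $\mathcal X^s\setminus(\mathcal X^s)^\circ$ are therefore pairwise disjoint, and so are the sets $\mathcal Y^s\setminus(\mathcal Y^s)^\circ$. Only countably many of them can have positive measure. □

## 5. Exact simulation and the Swendsen–Wang type algorithm

Let $W=B(0,\rho_0)$, where $2(\rho_0+R)<L$. We call the radius *subcritical* if

$$(1+R/\rho_0)^{d-1}>\beta_1/\beta_2 .$$

Every radius is subcritical when $\beta_1\le\beta_2$. In the plane, equality corresponds to the critical droplet of den Hollander *et al.* (2019).

If the first type is confined to $W$ in (2.1), its stationary law is the area-interaction process on $W$ with density proportional to $\beta_1^{n(\mathbf x)}e^{-\beta_2|U_{\mathbf x}|}$. Here $n(\mathbf x)$ is the number of points, and the volume of $U_{\mathbf x}$ is not restricted to $W$. Let $I$ be the least number of sweeps from the past after which the chains started from the two extreme states agree, as in the exact algorithm of Häggström *et al.* (1999).

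**Corollary 1.** *Let $\rho_0$ be subcritical, and put*

$$T(\rho_0)=\int_0^{\rho_0}\frac{d\rho}{v\big((d-1)\log(1+R/\rho)-h_0\big)}\in(0,\infty).$$

*Let $k^*$ be the first sweep of (2.1), with $G=W$, at which $X_k=\emptyset$. As $\beta\to\infty$, both $\varepsilon k^*$ and $\varepsilon I$ converge in probability to $T(\rho_0)$.*

**Proof.** The integral is finite because $v$ is non-decreasing and positive on $(0,\infty)$. Let $\rho(t)$ solve

$$\rho'=-v\big(m\log(1+R/\rho)-h_0\big)$$

from a radius $\rho_1$ close to $\rho_0$. It reaches zero at time $T(\rho_1)$.

The closed balls of radius $\rho(t)$, stopped at any earlier time, form an $h_0$-subflow. The complements of the balls $B(0,\rho(t)+R)$, followed by all of $\mathbb T$ from time $T(\rho_1)$ on, form a $(-h_0)$-subflow. In both cases (F1) follows from the differential equation. Property (F2) holds because a test surface has no greater speed and no greater curvatures than the sphere it touches.

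Apply Lemma 1 with $\rho_1>\rho_0$ to the second family. It shows that $\mathcal X_t$ lies in the closed ball of radius $\rho(t)$, and is empty for $t\ge T(\rho_1)$. Apply it with $\rho_1<\rho_0$ to the first family. It shows that $(t,0)\in\mathcal X^\circ$ for $t<T(\rho_1)$. Theorem 1(a) now gives the limit of $\varepsilon k^*$.

The variable $I$ has the law of the forward coalescence time. With probability tending to one, the lower chain has no points of the first type during $O(1/\varepsilon)$ sweeps, because each $U_{Z^2_k}$ covers $\mathbb T$. Coalescence therefore occurs when the first type dies out in the upper chain.

By monotonicity, the first type in the upper chain is contained in that of the unconfined sampler started from $W$. It also contains that of the confined sampler started from a slightly smaller ball. By the preceding bounds, this last chain agrees with its unconfined version with probability tending to one. The limit of $\varepsilon I$ follows from the continuity of $T$. □

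Finally, let $\beta_1=\beta_2$. The Swendsen–Wang type algorithm of Häggström *et al.* (1999) and Chayes and Machta (1998) gives each connected component of the configuration a uniformly random type, and then resamples the second type. Häggström *et al.* predicted that it would outperform the Gibbs sampler even if the latter were allowed to interchange the two types occasionally. Their proposed obstruction was a flat interface. We can confirm this in the present limit.

**Corollary 2.** *Let $\beta_1=\beta_2=\beta$, $L>2R$ and $G=\{0<x_1<L/2-R\}$. Modify (2.1) by interchanging the types between sweeps, according to any schedule independent of the Poisson processes. For every $t>0$, the total variation distance to equilibrium after $\lfloor t/\varepsilon\rfloor$ sweeps tends to one as $\beta\to\infty$. The mixing time of the Swendsen–Wang type algorithm on $\mathbb T$ is bounded uniformly in $\beta$.*

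**Proof.** Since $v(0)=0$, a stationary closed slab is a $0$-subflow. Applying Lemma 1 with slightly thinner slabs gives $\mathcal X_t\subseteq\overline G$ and $\mathcal Y_t\subseteq\overline{G^\dagger}$. By Theorem 1(a), the two types in (2.1) stay in arbitrarily small neighbourhoods $G_1,G_2$ of these slabs up to time $t$, with probability tending to one.

An interchange merely causes the same component to be resampled twice in succession. So, given the schedule and up to relabelling, the modified chain at any sweep has the law of (2.1) at the same or an earlier half-step. It is therefore confined in the same way.

In equilibrium, the probability of such confinement is at most $2\exp\{\beta(|G_1|+|G_2|-|\mathbb T|)\}$. This tends to zero, which proves the first assertion.

For the second, points in different components are more than $R$ apart. The number of components is thus at most a constant $N_0$, depending only on $\mathbb T$ and $R$. With probability at least $2^{-N_0}$ they all receive the second type, after which the next state is independent of the past. The distance to equilibrium after $k$ iterations is therefore at most $(1-2^{-N_0})^k$. □
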